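# Identification with Binary-Valued Observations and Correlated Noise under Feedback and Non-Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhao and Guo proved that a stochastic regression can be identified recursively from one bit per sample at the Lai–Wei rate $O(\log\lambda_{\max}/\lambda_{\min})$. Their noise assumption amounts to whiteness. We prove the same rate for correlated noise in closed loop. The noise is a monotone transform of a Gaussian sequence with known, uniformly nonsingular covariance, whose correlations at lag $m$ are $O(m^{-\alpha})$ for some $\alpha>1$. No stationarity, positive-real condition or smallness of the correlations is required. The accumulated prediction regret is logarithmic without any excitation. The exponent $1$ is sharp, since for $\alpha<1$ the rate can fail for every estimator. The correlation also cannot be ignored: under a suitable persistently exciting feedback, every estimator that is consistent for white noise converges to a wrong value. The main tool is a dimension-free curvature bound for Gaussian orthant probabilities.

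## 1 Introduction

### 1.1 Background

We study the system

$$y_{k+1}=\phi_k^\top\theta+v_{k+1},\qquad s_{k+1}=\mathbf 1\{y_{k+1}\ge c_k\},\qquad k\ge0. \tag{1}$$

The regressor $\phi_k\in\mathbb R^p$, the threshold $c_k$ and the bit $s_{k+1}$ are available. The output $y_{k+1}$ and the noise $v_{k+1}$ are not, and $\theta$ is to be estimated.

In a control loop, $\phi_k$ depends on earlier bits. If the noise is correlated in time, $\phi_k$ is therefore correlated with $v_{k+1}$. With exact measurements, a known correlation can be removed by filtering the data. This is impossible for (1), because the sensor acts before any filter can.

### 1.2 Related works

Identification from binary sensors goes back to Wang, Zhang and Yin (2003). The result we extend is Theorem 1 of Zhang, Zhao and Guo (2022). For bounded signals and a known bounded parameter set, their projected quasi-Newton algorithm satisfies

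$$\|\theta-\hat\theta_{n+1}\|^2=O\!\left(\frac{\log\lambda_{\max}\{P_{n+1}^{-1}\}}{\lambda_{\min}\{P_{n+1}^{-1}\}}\right)\ \text{a.s.},\qquad P_{n+1}^{-1}=P_0^{-1}+\sum_{k=0}^n\beta_k^2\phi_k\phi_k^\top, \tag{2}$$

where $\beta_k$ is a lower bound on the noise density. This is the rate of Lai and Wei (1982) for least squares.

Later work treats saturated sensors and asymptotic efficiency (Zhang and Guo, 2023, 2024a), infinite impulse responses with slowly growing inputs (Zhang and Guo, 2024b), and networks with tampered bits (Guo and Zhang, 2026). Li et al. (2026) obtain efficiency without projection under persistent excitation (PE).

In this line of work, the conditional law of the next noise value does not involve unobserved quantities. For example, the algorithm behind (2) evaluates the conditional distribution function $F_{k+1}$ of $v_{k+1}$ given a past that includes all earlier noise values. The variables $F_{k+1}(v_{k+1})$ are then independent. Even Gaussian AR(1) noise is excluded. Its conditional law involves the unobserved $v_k$, and its law given only the earlier bits involves the unknown $\theta$.

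Dependent noise has been studied in open loop: with exogenous regressors by Poirier and Ruud (1988), with periodic inputs by Wang and Yin (2010), and with i.i.d. Gaussian inputs by Song (2018). We know of no earlier result giving (2) for correlated noise under feedback.

### 1.3 Contributions

- We give a recursive algorithm that satisfies (2) for correlated noise under arbitrary bounded feedback from the sensor (Theorem 1). Every stationary Gaussian ARMA noise without a zero on the unit circle is covered. So are non-Gaussian marginals and polynomially decaying correlations.
- We prove logarithmic regret against the optimal predictor, which in this setting must also predict the noise (Theorem 2).
- The recursion uses continuity of the marginal densities, which (2) does not need for white noise. We show that the offline likelihood estimator can do without it (Theorem 3).
- We show that knowledge of the correlation cannot be dropped, and that the decay exponent cannot be taken below $1$ (Theorem 4).

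Several ideas are borrowed. The update is of recursive maximum likelihood type (LeGland and Mevel, 1997), with the projection and Lyapunov function of Zhang, Zhao and Guo (2022). Its analysis is related to that of the online Newton step (Hazan, Agarwal and Kale, 2007) and its version for losses with memory (Simchowitz, 2020). The weighted estimates follow Combes and Thomas (1973) and Helffer and Sjöstrand (1994). The new steps are the uniform bounds on the binary likelihood (Lemmas 4 and 5) and their use to obtain global convergence without excitation (Lemma 6).

Section 2 states the results, Section 3 proves them, Section 4 gives examples, and Section 5 concludes.

## 2 The main results

### 2.1 Notations and assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_Q^2=x^\top Qx$. For a real sequence $a$, let $\|a\|_n^2=\sum_{k=0}^na_k^2$. The standard normal distribution function is $\Phi$. The letter $C$ denotes nonrandom constants that depend on neither time nor the observed bits.

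**Assumption 1.** The variables $\phi_k,c_k,s_k$ are adapted to a filtration $\{\mathcal F_k\}$, with $\|\phi_k\|\le M$ and $|c_k|\le\bar c$. The parameter $\theta$ lies in a compact convex set $D$ on which $\|x\|\le L$. The set $D$ and the positive constants $M,\bar c,L$ are known. Put $A=LM+\bar c$.

**Assumption 2.** The noise is

$$v_{k+1}=F_{k+1}^{-1}(\Phi(z_k)),$$

where $F_{k+1}$ is a known $\mathcal F_k$-measurable distribution function with density $f_{k+1}$. The sequence $z=(z_k)_{k\ge0}$ is centered Gaussian with unit variances and known covariance $\Sigma$. For known constants $\Lambda,K>0$ and $\alpha>1$, the sections $\Sigma_n=(\Sigma_{ij})_{0\le i,j\le n}$ satisfy

$$\Sigma_n\ge\Lambda^{-1}I,\qquad |\Sigma_{ij}|\le K(1+|i-j|)^{-\alpha}. \tag{3}$$

**Assumption 3.** On $[-A,A]$, uniformly in $k$:

(i) $|\Phi^{-1}\circ F_k|\le T$ for a known constant $T$;

(ii) $f_k>0$, and the functions $\log f_k$ have a common, known, nonrandom modulus of continuity.

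Any fixed marginal law with a positive continuous density satisfies Assumption 3. For $|y|\le LM$, define

$$g_k(y)=\Phi^{-1}\big(F_{k+1}(c_k-y)\big),\qquad t_k=g_k(\phi_k^\top\theta),\qquad \beta_k=\inf_{|x|\le A}f_{k+1}(x).$$

Apart from ties, which have probability zero under Assumption 4 below, $s_{k+1}=\mathbf 1\{z_k\ge t_k\}$.

For a real sequence $\tau$, let $H_i(\tau)$ be $[\tau_i,\infty)$ if $s_{i+1}=1$, and $(-\infty,\tau_i)$ otherwise. Treat these half-lines as fixed sets, and let $\gamma$ be the law of $z$. Let $\pi_k^\tau$ be the law of $z_k$ under $\gamma$ conditioned on $z_i\in H_i(\tau)$ for all $i<k$.

**Assumption 4.** The conditional law of $z_k$ given $\mathcal F_k$ is $\pi_k^t$.

**Remark 1.** Assumption 4 says that the loop learns about the next noise value only through the sensor. It holds automatically in two cases.

(a) Suppose $\mathcal F_k$ is generated by $s_1,\dots,s_k$ and by external signals independent of $z$. Given those signals, observing a particular bit string is exactly the event that $z_0,\dots,z_{k-1}$ lie in the corresponding fixed half-lines. Thus every causal feedback law is allowed, and the estimator need not know it.

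(b) In the setting of Zhang, Zhao and Guo (2022), $z_k=\Phi^{-1}(F_{k+1}(v_{k+1}))$ is standard normal and independent of $\mathcal F_k$. Their setting is therefore the case $\Sigma=I$ of Assumptions 2 and 4.

Define the predictive probability and the negative log-likelihood by

$$G_k(\tau)=\pi_k^\tau([\tau_k,\infty)),\qquad \mathcal L_n(\tau)=-\log\gamma\{z_i\in H_i(\tau),\ 0\le i\le n\}.$$

Then $\mathbb P(s_{k+1}=1\mid\mathcal F_k)=G_k(t)$, and

$$\mathcal L_n(\tau)=-\sum_{k=0}^n\big[s_{k+1}\log G_k(\tau)+(1-s_{k+1})\log(1-G_k(\tau))\big]. \tag{4}$$

Lemma 4 provides $\mu\in(0,\Lambda]$, computable from $\Lambda,K,\alpha,T$, such that for every $n$ and every bit string

$$\nabla^2\mathcal L_n\ge\mu I\quad\text{on }[-3T,3T]^{n+1}. \tag{5}$$

### 2.2 Recursive algorithm and adaptive predictor

**Definition 1.** Let $\Omega$ be a compact convex set, and let $\Pi_Q$ be the projection onto $\Omega$ in the norm $\|\cdot\|_Q$. The recursion $\mathcal R(\Omega)$ starts from $x_0\in\Omega$ and $Q_0=I$. At time $k$ it takes an $\mathcal F_k$-measurable number $\tau_k$ and vector $\psi_k$, and computes

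$$
\begin{aligned}
a_{ki}&=\frac{\partial_iG_k(\tau)}{G_k(\tau)(1-G_k(\tau))},\qquad \zeta_k=\sum_{i=0}^ka_{ki}\psi_i,\qquad e_{k+1}=s_{k+1}-G_k(\tau),\\
Q_{k+1}^{-1}&=Q_k^{-1}+\tfrac\mu2\psi_k\psi_k^\top,\qquad x_{k+1}=\Pi_{Q_{k+1}^{-1}}\{x_k+Q_{k+1}\zeta_ke_{k+1}\},
\end{aligned}\tag{6}
$$

where $\partial_i=\partial/\partial\tau_i$.

Here $\tau_k$ is a forecast of $t_k$, and $\psi_k$ is its gradient with respect to $x_k$. Earlier forecasts are never revised.

We have $g_k'(y)=-f_{k+1}(c_k-y)/\Phi'(g_k(y))$ and $\beta_k\le1/(2A)$. Assumption 3 therefore gives

$$|g_k|\le T,\qquad \beta_k\le|g_k'|\le C\beta_k\le C, \tag{7}$$

and a common modulus of continuity for $\log|g_k'|$. Hence $D$ is a union of nonrandom compact convex sets $D_1,\dots,D_N$ such that, for all $k$ and $j$,

$$\left|\frac{g_k'(\phi_k^\top x)}{g_k'(\phi_k^\top x')}-1\right|\le\kappa:=\sqrt{\frac{\mu}{48\Lambda}}\qquad(x,x'\in D_j). \tag{8}$$

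**Algorithm 1.** Choose $\hat\theta_0$ and $P_0>0$. At each time $k$, perform the following steps.

1. For $j=1,\dots,N$, advance a copy of $\mathcal R(D_j)$, with iterate $x_k^{(j)}$, using
$$\tau_k^{(j)}=g_k(\phi_k^\top x_k^{(j)}),\qquad \psi_k^{(j)}=g_k'(\phi_k^\top x_k^{(j)})\,\phi_k.$$
2. Advance a copy of $\mathcal R$ on the probability simplex of $\mathbb R^N$, with iterate $\bar x_k$, using
$$\bar\tau_k=\sum_j\bar x_{k,j}\tau_k^{(j)},\qquad \bar\psi_k=(\tau_k^{(j)}-\bar\tau_k)_{j\le N}.$$
3. Put $\hat m_k=g_k^{-1}(\bar\tau_k)$ and update
$$P_{k+1}^{-1}=P_k^{-1}+\beta_k^2\phi_k\phi_k^\top,\qquad \hat\theta_{k+1}=\hat\theta_k+\beta_k^2P_{k+1}\phi_k(\hat m_k-\phi_k^\top\hat\theta_k).$$

**Remark 2.** For Gaussian marginals $g_k$ is affine, so $N=1$ suffices. The proof then shows that the single iterate of Step 1 already satisfies (10) below.

When the integral exists, put $\bar v_k(\tau)=\int F_{k+1}^{-1}\circ\Phi\,d\pi_k^\tau$. The optimal predictor is $\mathbb E[y_{k+1}\mid\mathcal F_k]=\phi_k^\top\theta+\bar v_k(t)$. We define the adaptive predictor and its regret by

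$$\hat y_{k+1}=\hat m_k+\bar v_k(\bar\tau),\qquad R_k=\big(\mathbb E[y_{k+1}\mid\mathcal F_k]-\hat y_{k+1}\big)^2.$$

### 2.3 Global convergence results

Let $\tilde\theta_n=\theta-\hat\theta_n$ and $r_n=e+\sum_{k=0}^n\beta_k^2\|\phi_k\|^2$.

**Theorem 1.** Under Assumptions 1–4, there is a constant $C$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\tilde\theta_{n+1}^\top P_{n+1}^{-1}\tilde\theta_{n+1}+\sum_{k=0}^n\beta_k^2(\hat m_k-\phi_k^\top\theta)^2\le C\log\frac{r_n}{\delta}\quad\text{for all }n. \tag{9}$$

In particular,

$$\|\tilde\theta_{n+1}\|^2=O\!\left(\frac{\log(e+\lambda_{\max}\{P_{n+1}^{-1}\})}{\lambda_{\min}\{P_{n+1}^{-1}\}}\right)\quad\text{a.s.} \tag{10}$$

**Corollary 1.** If also $\inf_k\beta_k>0$, then $\hat\theta_n\to\theta$ almost surely on the event where the Lai–Wei condition holds:

$$\log\Big(e+\lambda_{\max}\Big\{\sum_{k\le n}\phi_k\phi_k^\top\Big\}\Big)=o\Big(\lambda_{\min}\Big\{\sum_{k\le n}\phi_k\phi_k^\top\Big\}\Big).$$

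This condition concerns the original regressors. No excitation of a filtered regressor is assumed.

**Theorem 2.** Let Assumptions 1–4 hold, and let the maps $F_k^{-1}\circ\Phi$ have a common nonrandom Lipschitz constant, as they do for Gaussian marginals with bounded variances. Then

$$\sum_{k=0}^nR_k=O(\log r_n)=O(\log n)\quad\text{a.s.}$$

**Remark 3.** Suppose an input compatible with Assumption 1 makes $\hat y_{k+1}$ equal to a reference $y_{k+1}^*$. Then $R_k=\mathbb E[(y_{k+1}-y_{k+1}^*)^2\mid\mathcal F_k]-\operatorname{Var}(v_{k+1}\mid\mathcal F_k)$. Theorem 2 thus bounds the accumulated tracking cost in excess of the conditional noise variance.

**Theorem 3.** Let Assumptions 1, 2, 3(i) and 4 hold, and let the $f_k$ be bounded on $[-A,A]$ by a common constant. Put $t_k^x=g_k(\phi_k^\top x)$, and let $\theta_n^*$ minimize $\mathcal L_n(t^x)$ over $x\in D$. Then

$$\|\theta-\theta_n^*\|^2=O\big(\log n/\lambda_{\min}\{P_{n+1}^{-1}\}\big)\quad\text{a.s.}$$

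**Theorem 4.** Take $p=1$, $D=[0,1]$, $c_k=0$ and $F_k=\Phi$.

(a) Let $z$ be any stationary sequence as in Assumption 2 that is not white. There is a bounded feedback law $\phi_k=\phi_k(s_1,\dots,s_k)$ under which the data have the same law in two systems: $\theta=0$ with noise $z$, and $\theta=1$ with white noise. Moreover, $\liminf_n n^{-1}\sum_{k\le n}\phi_k^2>0$ a.s.

(b) Let $0<\alpha<\alpha'<1$ and $\phi_k=1$. There is a unit-variance Gaussian sequence satisfying (3) such that, for every estimator and almost every $\theta\in D$, almost surely $|\tilde\theta_n|^2>n^{-\alpha'}$ infinitely often. In particular, (10) fails.

**Remark 4.** In part (a), the algorithm of Zhang, Zhao and Guo (2022), run with the correct marginal law, converges to $1$ when $\theta=0$. This happens however weak the correlation is. On the same system, Algorithm 1 has squared error $O(\log n/n)$.

## 3 Proofs of the main results

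We use two classical inequalities.

**Lemma 1** (Brascamp and Lieb, 1976, Theorem 4.1). Let $X$ have density proportional to $e^{-U}$ on $\mathbb R^d$, where $U\in C^2$ and $\nabla^2U>0$. For $h\in C^1$ with finite variance,

$$\operatorname{Var}h(X)\le\mathbb E\big[\nabla h^\top(\nabla^2U)^{-1}\nabla h\,(X)\big].$$

**Lemma 2** (Ville, 1939). If $X_n$ is a nonnegative supermartingale starting at $1$, then $Z=\log\sup_nX_n$ satisfies $\mathbb P(Z>y)\le e^{-y}$ for $y\ge0$.

In proving Theorems 1–3 we may lower $\alpha$, so we assume $1<\alpha\le2$. Put $\rho_m=(1+m)^{-\alpha}$ and $J=\Sigma_n^{-1}$. By (3),

$$\lambda I\le J\le\Lambda I,\qquad\text{where }\lambda^{-1}=2K\sum_{m\ge0}\rho_m.$$

We write $\mathbb E_\tau$ and $\operatorname{Cov}_\tau$ for moments under $N(0,\Sigma_n)$ conditioned on the orthant $\prod_{i\le n}H_i(\tau)$. Lemmas 3–5 are deterministic and hold for every bit string.

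**Lemma 3.** There is $\varepsilon\in(0,1]$ with the following property. For every $n$ and every integer $k$, let $W$ be the diagonal matrix with entries $w_i=(1+\varepsilon|i-k|)^{\alpha/2}$, called the weight centered at $k$. Then

$$\|WJW^{-1}\|\le2\Lambda,\qquad y^\top W^{-2}Jy\ge\tfrac\lambda2\|W^{-1}y\|^2\quad\text{for all }y. \tag{11}$$

If $0\le k\le n$, then also $\sum_iw_i^2J_{ik}^2\le C$ and $\sum_i|J_{ik}|\le C$.

**Proof.** The matrix $X=W\Sigma_nW^{-1}-\Sigma_n$ has entries $\Sigma_{ij}(w_i-w_j)/w_j$. Since $\alpha/2\le1$, we have $|w_i-w_j|\le(\varepsilon|i-j|)^{\alpha/2}$. Also $\sum_jw_j^{-2}\le C/\varepsilon$. Hence, with $C$ independent of $\varepsilon$,

$$\|X\|^2\le\sum_{i,j}X_{ij}^2\le K^2\varepsilon^\alpha\sum_jw_j^{-2}\sum_i\rho_{|i-j|}\le C\varepsilon^{\alpha-1}.$$

Now $WJW^{-1}=(\Sigma_n+X)^{-1}$. Since $\alpha>1$, we can fix $\varepsilon$ so that $\|WJW^{-1}-J\|\le\lambda/2$ for all $n$ and $k$. The transpose $W^{-1}JW$ satisfies the same bound, and (11) follows.

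As $w_k=1$, the $k$th column of $WJW^{-1}$ is $(w_iJ_{ik})_i$. This gives the first column bound, and Cauchy–Schwarz gives the second. ∎

Apply the lemma with $n=k$. Given $z_0,\dots,z_{k-1}$, the variable $z_k$ is normal with mean $b^\top z=\sum_{i<k}b_iz_i$ and variance $\sigma_k^2$, where $b_i=-J_{ik}/J_{kk}$ and $\sigma_k^2=1/J_{kk}$. Thus, for the weight centered at $k$,

$$\|Wb\|\le C,\qquad\sum_i|b_i|\le C,\qquad\sigma_k^2\ge\Lambda^{-1}. \tag{12}$$

**Lemma 4.** For all $\tau$, $\nabla^2\mathcal L_n(\tau)\le\Lambda I$. There are $\mu>0$ and $C$, depending only on $\Lambda,K,\alpha,T$, such that on $[-3T,3T]^{n+1}$

$$|\partial_i\mathcal L_n|\le C,\qquad G_n(1-G_n)\ge1/C,\qquad\nabla^2\mathcal L_n\ge\mu I.$$

**Proof.** Substitute $z=y+\tau$ in the orthant integral, so that its domain no longer depends on $\tau$. Differentiation gives

$$\nabla\mathcal L_n=\mathbb E_\tau[Jz],\qquad\nabla^2\mathcal L_n=J-J\operatorname{Cov}_\tau(z)J\le\Lambda I. \tag{13}$$

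From now on, let $\tau$ lie in the cube.

*Moments.* The coordinate $y_i$ vanishes on the $i$th face of the orthant. Integration by parts in that coordinate therefore gives $\mathbb E_\tau[y_i(Jz)_i]=1$. Take the weight centered at $k$, multiply by $w_i^{-2}$ and sum over $i$. By Lemma 3, $|(J\tau)_i|\le C$, and so

$$\tfrac\lambda2\,\mathbb E_\tau\|W^{-1}y\|^2\le\sum_iw_i^{-2}\big(1-(J\tau)_i\mathbb E_\tau y_i\big)\le C+C\big(\mathbb E_\tau\|W^{-1}y\|^2\big)^{1/2}.$$

Thus $\mathbb E_\tau\|W^{-1}y\|^2\le C$. Since $w_k=1$ and $k$ is arbitrary,

$$\max_k\mathbb E_\tau z_k^2\le C. \tag{14}$$

The gradient bound follows from (13), (14) and Lemma 3.

Next, $G_n=\mathbb E_\tau\Phi((b^\top z-\tau_n)/\sigma_n)$, where only $z_0,\dots,z_{n-1}$ are conditioned. By (12), (14) and Markov's inequality, the argument of $\Phi$ lies in $[-C,C]$ with probability at least $1/2$. This bounds both $G_n$ and $1-G_n$ from below.

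*Curvature.* We split a white component off the noise. Let $\sigma^2=1/(2\Lambda)$ and $S=\Sigma_n-\sigma^2I$, so that $0<S\le\lambda^{-1}I$. Write $z=\xi+\sigma\xi'$ with independent $\xi\sim N(0,S)$ and $\xi'\sim N(0,I)$. Integrating out $\xi'$ gives

$$e^{-\mathcal L_n(\tau)}=\mathbb E\exp\Big\{-\sum_iU_i(\xi_i-\tau_i)\Big\},\qquad U_i(y)=-\log\Phi\big((2s_{i+1}-1)y/\sigma\big).$$

Each $U_i''$ is continuous, bounded and strictly positive. Given the orthant event, $\xi$ has density proportional to $\exp\{-\sum_iU_i(\xi_i-\tau_i)-\xi^\top S^{-1}\xi/2\}$.

Let $U'=(U_i'(\xi_i-\tau_i))_i$ and $B=\operatorname{diag}(U_i''(\xi_i-\tau_i))$. Differentiate twice and apply Lemma 1 to linear combinations of the entries of $U'$:

$$
\begin{aligned}
\nabla^2\mathcal L_n&=\mathbb E_\tau B-\operatorname{Cov}_\tau(U')\ \ge\ \mathbb E_\tau\big[B-B(B+S^{-1})^{-1}B\big]\\
&=\mathbb E_\tau\big[(B^{-1}+S)^{-1}\big]\ \ge\ \mathbb E_\tau\big[(B^{-1}+\lambda^{-1}I)^{-1}\big].
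\end{aligned}\tag{15}
$$

The last matrix is diagonal, so it suffices to control each $\xi_i$ separately.

Gaussian regression gives $\xi=(I-\sigma^2J)z+\xi''$, where $\xi''$ is centered, independent of $z$, and has covariance at most $\sigma^2I$. By (14) and Lemma 3, $\mathbb E_\tau\xi_i^2\le C$. Hence, with conditional probability at least $1/2$, we have $|\xi_i-\tau_i|\le C$ and therefore $B_{ii}\ge1/C$. Every diagonal entry of the last matrix in (15) is thus at least some constant $\mu>0$. ∎

**Lemma 5.** Let $\Psi_k(\tau)$ be either $G_k(\tau)$, or $\int\chi\,d\pi_k^\tau$ for a 1-Lipschitz function $\chi$. For all $k$, all $\tau$ and all real $y_0,\dots,y_k$,

$$\Big(\sum_{i\le k}|\partial_i\Psi_k(\tau)|\,|y_i|\Big)^2\le C\sum_{i\le k}\rho_{k-i}y_i^2. \tag{16}$$

Consequently, even if $\chi$ varies with $k$,

$$\sum_{k\le n}(\Psi_k(\tau)-\Psi_k(\tau'))^2\le C\|\tau-\tau'\|_n^2. \tag{17}$$

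**Proof.** For $G_k$, take $\chi=\mathbf 1_{[\tau_k,\infty)}$ and note that $|\partial_kG_k|\le1/\sigma_k$. It remains, in both cases, to treat the derivatives with $i<k$.

We work with $z=(z_0,\dots,z_{k-1})$, $J=\Sigma_{k-1}^{-1}$ and the weight centered at $k$. We have $\Psi_k=\mathbb E_\tau Y(z)$, where $Y(z)=\bar\chi(b^\top z)$ and $\bar\chi$ is the convolution of $\chi$ with $N(0,\sigma_k^2)$. By (12), $\|W\nabla Y\|\le C$, so

$$|Y(z)-Y(z')|\le C\|W^{-1}(z-z')\|.$$

The substitution used for (13) gives

$$(\partial_i\Psi_k)_{i<k}=\mathbb E_\tau\nabla Y-J\operatorname{Cov}_\tau(z,Y). \tag{18}$$

To bound the covariance, take a vector $h$ and a number $m>0$. Let $\nu_{h,m}$ have density proportional to $e^{-U_{h,m}}$, where

$$U_{h,m}(z)=\tfrac12z^\top Jz-h^\top z+m\sum_i\operatorname{dist}(z_i,H_i(\tau))^2.$$

This law is invariant for the diffusion $dX_u=-\nabla U_{h,m}(X_u)\,du+\sqrt2\,d\mathsf B_u$, whose drift is Lipschitz. Run the diffusions for $h$ and for $0$ with the same Brownian motion $\mathsf B$, each started from its invariant law. Let $\Delta_u$ be their difference.

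The penalty is a sum of convex functions of single coordinates, and $W$ is diagonal. Its contribution to the following derivative is therefore nonpositive, and (11) yields

$$\tfrac12\frac{d}{du}\|W^{-1}\Delta_u\|^2\le-\tfrac\lambda2\|W^{-1}\Delta_u\|^2+\|W^{-1}\Delta_u\|\,\|W^{-1}h\|.$$

Thus $\|W^{-1}\Delta_u\|\le e^{-\lambda u/2}\|W^{-1}\Delta_0\|+2\lambda^{-1}\|W^{-1}h\|$. Letting $u\to\infty$, we obtain

$$|\nu_{h,m}(Y)-\nu_{0,m}(Y)|\le C\|W^{-1}h\|.$$

Let $m\to\infty$ by dominated convergence, and then differentiate at $h=0$. This gives $|h^\top\operatorname{Cov}_\tau(z,Y)|\le C\|W^{-1}h\|$ for every $h$, that is, $\|W\operatorname{Cov}_\tau(z,Y)\|\le C$.

By (18) and (11), we now have $\sum_{i\le k}(\partial_i\Psi_k)^2/\rho_{k-i}\le C$. Cauchy–Schwarz gives (16). The mean value theorem and $\sum_m\rho_m<\infty$ then give (17). ∎

The next lemma is the central estimate for the recursion.

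**Lemma 6.** Consider $\mathcal R(\Omega)$ and a nonrandom $x\in\Omega$. Put

$$\tau_k^x=\tau_k+\psi_k^\top(x-x_k),\qquad V_k=\|x-x_k\|^2_{Q_k^{-1}},\qquad\Gamma_n=\log\Big(e+\sum_{k\le n}\|\psi_k\|^2\Big).$$

Suppose that $|\tau_k|,|\tau_k^x|\le3T$ and that $\|\psi_k\|$ is bounded by a constant. Then there is a random variable $Z\ge0$, with $\mathbb P(Z>3y)\le3e^{-y}$, such that for all $n$

$$V_{n+1}+\tfrac\mu4\|\tau-\tau^x\|_n^2\le6\Lambda\|\tau^x-t\|_n^2+C(\Gamma_n+Z). \tag{19}$$

**Proof.** *Step 1: the Lyapunov inequality.* Let $\eta_k=\|\zeta_k\|_{Q_{k+1}}$. The projection is nonexpansive and $|e_{k+1}|\le1$. Hence $\|x_{k+1}-x_k\|_{Q_{k+1}^{-1}}\le\eta_k$ and

$$V_{k+1}\le V_k+\tfrac\mu2(\tau_k-\tau_k^x)^2+2e_{k+1}\zeta_k^\top(x_k-x)+\eta_k^2.$$

Decompose

$$\zeta_k^\top(x_k-x)=\sum_{i\le k}a_{ki}(\tau_i-\tau_i^x)+u_k,\qquad u_k=\sum_{i<k}a_{ki}\psi_i^\top(x_k-x_i).$$

By (4), $\partial_i\mathcal L_n(\tau)=-\sum_{k=i}^ne_{k+1}a_{ki}$. Therefore (5) gives

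$$\sum_{k\le n}e_{k+1}\sum_{i\le k}a_{ki}(\tau_i-\tau_i^x)=\nabla\mathcal L_n(\tau)^\top(\tau^x-\tau)\le\mathcal L_n(\tau^x)-\mathcal L_n(\tau)-\tfrac\mu2\|\tau-\tau^x\|_n^2.$$

Summing the inequalities for $V_{k+1}$, we obtain

$$V_{n+1}+\tfrac\mu2\|\tau-\tau^x\|_n^2\le V_0+2[\mathcal L_n(\tau^x)-\mathcal L_n(\tau)]+\|\eta\|_n^2+2\sum_{k\le n}e_{k+1}u_k. \tag{20}$$

*Step 2: the likelihood term.* For any adapted real sequence $\tau'$, the process $\exp\{\mathcal L_n(t)-\mathcal L_n(\tau')\}$ is a martingale of mean one, by (4) and Assumption 4. Apply Lemma 2 with $\tau'=\tau$ and with $\tau'=2t-\tau^x$. This gives variables $Z_1,Z_2$ such that, for all $n$,

$$\mathcal L_n(t)-\mathcal L_n(\tau)\le Z_1,\qquad\mathcal L_n(t)-\mathcal L_n(2t-\tau^x)\le Z_2.$$

The upper Hessian bound in Lemma 4 gives

$$\mathcal L_n(\tau^x)+\mathcal L_n(2t-\tau^x)-2\mathcal L_n(t)\le\Lambda\|\tau^x-t\|_n^2.$$

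Adding these three inequalities,

$$\mathcal L_n(\tau^x)-\mathcal L_n(\tau)\le\Lambda\|\tau^x-t\|_n^2+Z_1+Z_2. \tag{21}$$

*Step 3: the gains.* Let $q_i=\|\psi_i\|_{Q_i}$. For every finite index set $\mathcal S$,

$$\sum_{i\in\mathcal S}q_i^2\le C\log\Big(e+\sum_{i\in\mathcal S}\|\psi_i\|^2\Big). \tag{22}$$

To see this, delete from $Q_i^{-1}$ the terms with index outside $\mathcal S$. This replaces $q_i$ by a number $\tilde q_i$ with $q_i\le\tilde q_i\le C$. Then take logarithms in the identity

$$\prod_{i\in\mathcal S}\big(1+\tfrac\mu2\tilde q_i^2\big)=\det\Big(I+\tfrac\mu2\sum_{i\in\mathcal S}\psi_i\psi_i^\top\Big).$$

By (22), the $j$th largest of $q_0^2,\dots,q_n^2$ is at most $Cj^{-1}\log(1+j)$. Hence $\sum_iq_i^4\le C$, a quantitative form of a lemma of Guo (1995).

By Lemma 4, inequality (16) also holds with $a_{ki}$ in place of $\partial_i\Psi_k$. Since $\eta_k\le\sum_i|a_{ki}|q_i$, we get $\eta_k^2\le C\sum_i\rho_{k-i}q_i^2$. Young's convolution inequality now yields

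$$\|\eta\|_n^2\le C\Gamma_n,\qquad\sum_{k\ge0}\eta_k^4\le C. \tag{23}$$

*Step 4: the lag term.* Let $V_n^*=\max_{k\le n}V_k$. By (16),

$$\|u\|_n^2\le C\sum_{m\ge1}\rho_mS_m,\qquad S_m=\sum_{i=0}^{n-m}q_i^2\,\|x_{i+m}-x_i\|^2_{Q_i^{-1}}.$$

The matrices $Q_i^{-1}$ increase with $i$. Thus, for $i+m\le n$,

$$\|x_{i+m}-x_i\|_{Q_i^{-1}}\le\min\big\{\eta_i+\dots+\eta_{i+m-1},\ 2\sqrt{V_n^*}\big\}.$$

As the $\eta_k$ are bounded, this gives a first estimate, $S_m\le Cm^2\Gamma_n$.

For large $m$ we need a better one. By (23), at most $Cm^4$ indices $l$ have $\eta_l>1/m$. Hence at most $Cm^5$ indices $i$ have $\eta_i+\dots+\eta_{i+m-1}>1$. Applying (22) separately to these indices and to the others gives the second estimate,

$$S_m\le CV_n^*\log(1+m)+C\Gamma_n.$$

Since $\alpha>1$, the series $\sum_m\rho_m\log(1+m)$ converges. Use the first estimate for $m\le m_0$ and the second for $m>m_0$, with $m_0$ large. For each $\epsilon>0$, this gives a constant $C_\epsilon$ such that

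$$\|u\|_n^2\le\epsilon V_n^*+C_\epsilon\Gamma_n. \tag{24}$$

*Step 5: conclusion.* The variable $u_k$ is $\mathcal F_k$-measurable. By Hoeffding's lemma,

$$\exp\Big\{\sum_{k\le n}u_k(s_{k+1}-G_k(t))-\tfrac18\|u\|_n^2\Big\}$$

is a supermartingale. Let $Z_3$ be the variable that Lemma 2 gives for it. Write $e_{k+1}=[s_{k+1}-G_k(t)]+[G_k(t)-G_k(\tau)]$ and use (17):

$$
\begin{aligned}
2\sum_{k\le n}e_{k+1}u_k&\le2Z_3+\tfrac14\|u\|_n^2+C\|\tau-t\|_n\|u\|_n\\
&\le2Z_3+\tfrac\mu4\|\tau-\tau^x\|_n^2+\tfrac\mu4\|\tau^x-t\|_n^2+C_1\|u\|_n^2.
\end{aligned}
$$

Insert this, (21), (23) and (24) into (20), with $\epsilon=1/(2C_1)$ and $Z=Z_1+Z_2+Z_3$. Since $\mu\le\Lambda$,

$$V_{n+1}+\tfrac\mu4\|\tau-\tau^x\|_n^2\le E_n+\tfrac12V_n^*,\qquad E_n=V_0+3\Lambda\|\tau^x-t\|_n^2+C\Gamma_n+2Z.$$

The sequence $E_n$ is nondecreasing and $V_0\le E_0$. By induction, $V_n^*\le2E_n$. The left side is therefore at most $2E_n$, which proves (19). ∎

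**Proofs of Theorem 1 and Corollary 1.** Fix $j$ with $\theta\in D_j$. Consider the $j$th recursion of Algorithm 1 with $x=\theta$, omitting the superscript. For some $x'\in D_j$,

$$t_k-\tau_k=g_k'(\phi_k^\top x')\,\phi_k^\top(\theta-x_k),\qquad\tau_k^\theta-\tau_k=g_k'(\phi_k^\top x_k)\,\phi_k^\top(\theta-x_k).$$

By (8),

$$|\tau_k^\theta-t_k|\le\kappa\min\{|\tau_k^\theta-\tau_k|,\ |t_k-\tau_k|\}.$$

In particular $|\tau_k^\theta|\le3T$, so Lemma 6 applies. Also $\Gamma_n\le C\log r_n$ by (7). Because $6\Lambda\kappa^2=\mu/8$, the first term on the right of (19) can be absorbed on the left. Since $|\tau_k-t_k|\le2|\tau_k-\tau_k^\theta|$, we obtain

$$V_{n+1}+\|\tau^{(j)}-t\|_n^2\le C(\log r_n+Z). \tag{25}$$

Next consider the recursion on the simplex, with $x$ its $j$th vertex. Since $\bar\psi_k^\top\bar x_k=0$, we have $\bar\tau^x=\tau^{(j)}$. Both $\bar\tau$ and $\tau^{(j)}$ are bounded by $T$, and $\|\bar\psi_k\|\le C\beta_k\|\phi_k\|$ by (7). Lemma 6, with a second variable $Z'$, and (25) give

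$$\|\bar\tau-t\|_n^2\le C(\log r_n+Z+Z'). \tag{26}$$

By (7), $\beta_k|\hat m_k-\phi_k^\top\theta|\le|\bar\tau_k-t_k|$. So (26) bounds the sum in (9).

Finally, $\hat\theta_{n+1}$ minimizes the nonnegative quadratic function

$$x\mapsto\|x-\hat\theta_0\|^2_{P_0^{-1}}+\sum_{k\le n}\beta_k^2(\hat m_k-\phi_k^\top x)^2,$$

whose Hessian is $2P_{n+1}^{-1}$. Evaluating it at $\theta$ gives

$$\tilde\theta_{n+1}^\top P_{n+1}^{-1}\tilde\theta_{n+1}\le\|\tilde\theta_0\|^2_{P_0^{-1}}+\|\bar\tau-t\|_n^2.$$

The tail bounds for $Z$ and $Z'$ now prove (9). Both variables are almost surely finite, and $r_n\le e+p\lambda_{\max}\{P_{n+1}^{-1}\}$. This gives (10). The corollary follows because the $\beta_k$ are then bounded above and away from zero. ∎

**Proof of Theorem 2.** We have $g_k^{-1}=c_k-F_{k+1}^{-1}\circ\Phi$, so $|\hat m_k-\phi_k^\top\theta|\le C|\bar\tau_k-t_k|$. By (17),

$$\sum_{k\le n}(\bar v_k(\bar\tau)-\bar v_k(t))^2\le C\|\bar\tau-t\|_n^2.$$

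The claim follows from (26). ∎

**Proof of Theorem 3.** Lemma 4 does not use Assumption 3(ii). Under the present hypotheses,

$$\beta_k|y-y'|\le|g_k(y)-g_k(y')|\le C|y-y'|.$$

Let $\nu$ be the uniform probability measure on $D$ within its affine hull. The mixture

$$X_n=\int_D\exp\big\{\mathcal L_n(t)-\mathcal L_n((t+t^x)/2)\big\}\,\nu(dx)$$

is a nonnegative martingale, so it is almost surely bounded.

Write $t^*=t^{\theta_n^*}$. Since $\mathcal L_n(t^*)\le\mathcal L_n(t)$, inequality (5) gives

$$\mathcal L_n(t)-\mathcal L_n((t+t^*)/2)\ge\tfrac\mu8\|t-t^*\|_n^2.$$

The set $\theta_n^*+(D-\theta_n^*)/(n+1)$ lies in $D$ and has $\nu$-measure at least $(n+1)^{-p}$. On this set, $\sum_{k\le n}|t_k^x-t_k^*|\le C$. The gradient bound of Lemma 4 therefore yields

$$X_n\ge(n+1)^{-p}\exp\big\{\tfrac\mu8\|t-t^*\|_n^2-C\big\}.$$

Hence $\sum_{k\le n}\beta_k^2(\phi_k^\top(\theta-\theta_n^*))^2=O(\log n)$ a.s. Since $D$ is bounded, the theorem follows. ∎

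**Proof of Theorem 4.** (a) Set $\phi_k=\Phi^{-1}(G_k(0))$, with $G_k$ computed from the covariance of $z$. This is a function of $s_1,\dots,s_k$, and it is bounded by Lemma 4. Given the earlier bits, $s_{k+1}=1$ has probability $G_k(0)$ in the first system and $\Phi(\phi_k)$ in the second. These are equal, so the data have the same law.

To verify excitation, work in the first system and choose $m\ge1$ with $\Sigma_{0m}\ne0$. A stationary Gaussian sequence whose correlations tend to zero is ergodic. Hence

$$\frac1n\sum_{k=m}^n\operatorname{sgn}(z_{k-m})\operatorname{sgn}(z_k)\to\frac2\pi\arcsin\Sigma_{0m}\ne0\quad\text{a.s.}$$

By the strong law for bounded martingale differences, the limit is unchanged when $\operatorname{sgn}(z_k)$ is replaced by its conditional mean $2\Phi(\phi_k)-1$. This mean is at most $|\phi_k|$ in absolute value. Thus $\liminf_n n^{-1}\sum_{k\le n}|\phi_k|>0$, and Cauchy–Schwarz gives the claim.

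(b) Let $\xi_{j,l}$ be independent standard normal variables, and put

$$z_k=\sum_{j\ge0}d_j\,\xi_{j,\lfloor k/2^j\rfloor},\qquad d_j^2=(1-2^{-\alpha})2^{-j\alpha}.$$

The variances equal one. The term $j=0$ is white, so $\Sigma_n\ge d_0^2I$. The covariance at distance $m$ lies between $0$ and $\sum_{2^j>m}d_j^2\le(1+m)^{-\alpha}$. Thus (3) holds.

Draw $\theta$ uniformly from $[0,1]$ and let $n=2^j$. The first $n$ bits depend on $(\theta,\xi_{j,0})$ only through $Y=\theta+d_j\xi_{j,0}$. Condition on all the other $\xi$'s, so that the estimator is a function of $Y$. Then

$$\mathbb P(|\tilde\theta_n|\le\epsilon)\le2\epsilon\int\sup_{x\in[0,1]}\frac1{d_j}\Phi'\Big(\frac{y-x}{d_j}\Big)dy\le2\epsilon(1+1/d_j).$$

For $\epsilon=n^{-\alpha'/2}$, these probabilities are summable in $j$. The Borel–Cantelli lemma and Fubini's theorem complete the proof. ∎

## 4 Examples

**Example 1 (no stored data).** Let $z$ be a stationary Gaussian AR(1) sequence with any coefficient in $(-1,1)$ and transition density $\mathsf k$. Write $\pi_k$ for the density of $\pi_k^\tau$, and put $\dot\pi_k=\sum_{i<k}\psi_i\,\partial_i\pi_k$. The quantities in (6) are

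$$G_k=\int_{\tau_k}^\infty\pi_k,\qquad\dot G_k=\int_{\tau_k}^\infty\dot\pi_k-\pi_k(\tau_k)\psi_k,\qquad\zeta_k=\frac{\dot G_k}{G_k(1-G_k)}.$$

Start from $\pi_0=\Phi'$ and $\dot\pi_0=0$. With $H=H_k(\tau)$ and $\ell=\int_H\pi_k$, Bayes' rule and its derivative give

$$
\begin{aligned}
\ell\,\pi_{k+1}(y)&=\int_H\mathsf k(z,y)\pi_k(z)\,dz,\\
\ell\,\dot\pi_{k+1}(y)&=\int_H\mathsf k(z,y)\dot\pi_k(z)\,dz-(2s_{k+1}-1)\big[\mathsf k(\tau_k,y)\pi_k(\tau_k)\psi_k+\pi_{k+1}(y)\dot G_k\big].
\end{aligned}
$$

So the recursion needs only one-dimensional integrals and never revisits an observation. For ARMA noise, the Gauss–Markov state takes the place of $z_k$.

**Example 2 (relay feedback with very weak excitation).** Take stationary Gaussian ARMA noise without a zero on the unit circle, and let $c_k=0$. Let $\phi_0=(1,0)^\top$ and

$$\phi_k=\Big(1,\ (1-2s_k)\sqrt{(\log k)/k}\Big)^\top,\qquad k\ge1.$$

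For every bit string, $\sum_{k\le n}\phi_k\phi_k^\top$ has diagonal entries of orders $n$ and $\log^2n$, and off-diagonal entries $O(\sqrt{n\log n})$. Its smallest eigenvalue is therefore of order $\log^2n$. Theorem 1 gives $\|\tilde\theta_n\|^2=O(1/\log n)$ a.s., although the input is driven entirely by the correlated bits.

## 5 Concluding remarks

The Lai–Wei rate for binary observations does not require white noise. Under feedback from the sensor, it holds for known correlations of order $m^{-\alpha}$ with any $\alpha>1$, and it can fail for any $\alpha<1$. The case $\alpha=1$ is not settled here.

Algorithm 1 has two computational costs absent from the white-noise algorithm. Its noise filter is function-valued, and for non-Gaussian marginals the number $N$ of local recursions may be exponential in $p$. Our constants are also conservative. If the correlation is unknown, Theorem 4(a) shows that even PE is insufficient. It remains to find which additional excitation identifies the parameter and the correlation together.
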